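# On the Worst-Case Necessity of Quadratic Lifting for Convex Chance-Constrained Covariance Steering

Claude

*Autonomous unpublished manuscript*

**Abstract.** In chance-constrained covariance steering over $N$ steps, affine policies can be taken Markovian and therefore need only $O(N)$ parameters. The known exact convex formulations nevertheless have size of order $N^2$ or more. *Could a better choice of variables close this gap?* We prove that, in general, it cannot. For every controllable time-invariant plant with at least three states and nonzero process noise, we construct time-varying affine state–input chance constraints, boundedly many per step, for which every convex description of the feasible mean controls has size $\Omega(N^2)$. Auxiliary variables and equations are free, while a linear matrix inequality of order $r$, or an arbitrary convex constraint on $r$ scalars, is charged $r^2$. For the same problems, a convex recursion in time must at some step carry $\Omega(N)$ numbers. History feedback attains both bounds. They persist for safe approximations whose conservatism is an inverse-polynomial inflation of the noise. Size linear in $N$ is attainable for scalar states, and at any fixed accuracy when the state covariances are uniformly bounded.

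## I. Introduction

Covariance steering designs a nominal trajectory together with the feedback that shapes the dispersion around it. Chance constraints couple the two, since each reserves a margin proportional to a standard deviation. For long horizons, one would like to express this coupling in a program that is both convex and small.

Existing methods achieve one property at a time. Batch formulations optimize over state-history or disturbance-history feedback [2]–[5]. They are exact and convex, but have $\Theta(N^2)$ variables; [6] reports a general-purpose solver exhausting its memory at $N=320$ on a quadrotor model. Formulations that propagate the covariance [7], [8] or its Cholesky factor [9] have $O(N)$ variables. The chance constraints are nonconvex in the first case, and the propagation equation is nonconvex in the second.

Kumagai and Oguri [1] sharpened this contrast by showing that every optimal history-affine policy has an equivalent Markovian realization. The additional variables are thus unnecessary for control. They suggest that the larger solution space may be what makes the batch formulation convex. Their theorem leaves room for the opposite conclusion as well: since the optimizer has a short description, a short convex formulation might exist. Deciding between the two requires a statement about all possible formulations.

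The theory of extended formulations provides the language for such statements [10], [11], [15]. Fawzi [12], Averkov [13], and Saunderson [14] show that certain sets cannot be represented by any number of small or simple cones. Those obstructions do not apply here, because our feasible sets are second-order cone representable. The issue is how many cones are needed. Bounds from dimension or from the length of a chain of faces [15] are at most linear in $N$. We are not aware of an earlier superlinear lower bound for this problem.

This work shows that the batch lifting has the optimal order of size in the worst case. We first prove a quadratic lower bound for the constraints $\|p+jq\|\le t_j$, $j=1,\dots,M$, with $p,q\in\mathbb R^M$. Informally, the certificate for a typical one of these constraints must contain $\Omega(M)$ numbers that the certificates for the earlier ones do not supply. We then embed these constraints in a steering problem for any controllable noisy plant with three or more states.

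The proof uses several existing tools: factorization of slack functions [10], [11], growth of faces along a sequence [13], [14], rounding and counting of factorizations [16], [17], and the determinant potential familiar from linear bandits [18].

**Summary of Contributions:**

- For every controllable time-invariant plant with $n\ge3$ and nonzero noise, the worst-case size of a convex formulation, over affine state–input chance constraints, is $\Theta(N^2)$. The worst-case number of variables passed from past to future is $\Theta(N)$. Both lower bounds hold up to accuracy $N^{-30}$ (Theorem 3).
- For one time-invariant problem with small integer data and odd $N\ge9$, every exact semidefinite formulation has size at least $(N-1)(N-15)/4$ (Theorem 4).
- If the state covariances are bounded by $\rho I$, accuracy $\varepsilon$ is attainable with size $O(N(\rho/\varepsilon)^{n(n+1)})$ (Theorem 5). The dependence on $\rho/\varepsilon$ cannot be made polylogarithmic.

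*Notation:* $\|\cdot\|$ is the Euclidean norm, $\mathrm{sd}(\cdot)$ is the standard deviation, $\Phi$ is the standard normal distribution function, and $(\cdot)^\dagger$ is the pseudoinverse. LMI stands for linear matrix inequality. Asymptotic statements hold the plant and the number of constraints per step fixed.

## II. Problem Description

Consider
$$x_{k+1}=Ax_k+Bu_k+Gw_k,\qquad k=0,\dots,N-1, \tag{1}$$
with $x_k\in\mathbb R^n$ and $u_k\in\mathbb R^m$. The vectors $x_0\sim\mathcal N(\mu_0,P_0)$ and $w_k\sim\mathcal N(0,I)$ are independent. At each step, a bounded number of outputs $o_{k,i}=a_{k,i}^\top x_k+c_{k,i}^\top u_k$ must satisfy
$$\mathbb P(o_{k,i}\le\bar o_{k,i})\ge\Phi(\kappa_{k,i}),\qquad \kappa_{k,i}>0 .$$
We say that $o_{k,i}\le\bar o_{k,i}$ is imposed *at level* $\kappa_{k,i}$. Under affine policies the outputs are Gaussian, and the constraint is equivalent to
$$\mathbb E[o_{k,i}]+\kappa_{k,i}\,\mathrm{sd}(o_{k,i})\le\bar o_{k,i}. \tag{2}$$
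Our results concern the feasible set, so no cost needs to be specified.

### A. Affine Controllers

Throughout, policies are affine in the state history. Equivalently [1], [4],
$$u_k=v_k+\Psi_{k,0}(x_0-\mu_0)+\sum_{i=1}^{k}\Psi_{k,i}Gw_{i-1}. \tag{3}$$
All means are affine in $v=(v_0,\dots,v_{N-1})$ and do not depend on $\Psi$. Each $\mathrm{sd}(o_{k,i})$ is the norm of an affine function of $\Psi$ with $O(N)$ entries.

A policy is *Markovian* if $u_k=v_k+H_k(x_k-\mathbb E[x_k])$. We need the regression argument of [1] in the following form.

**Lemma 1.** For every policy there is a Markovian policy with the same means and with $\mathrm{Cov}((x_k,u_k))$ no larger, in the Loewner order, at every $k$.

*Proof.* Let $P_k=\mathrm{Cov}(x_k)$ and $H_k=\mathrm{Cov}(u_k,x_k)P_k^\dagger$. By the Schur complement,
$$\mathrm{Cov}((x_k,u_k))\succeq\begin{bmatrix}I\\H_k\end{bmatrix}P_k\begin{bmatrix}I\\H_k\end{bmatrix}^\top .$$
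If the state covariance under the gains $H_k$ is at most $P_k$, the claim holds at time $k$. Congruence by $[A\ \ B]$ then shows that the next state covariance is at most $P_{k+1}$. The result follows by induction. ∎

Let $\mathcal F\subseteq\mathbb R^{mN}$ be the set of $v$ for which some policy satisfies (2). For $\varepsilon\ge0$, let $\mathcal F_\varepsilon$ be the same set for the *inflated problem*, whose initial and noise covariances are $P_0+\varepsilon I$ and $GG^\top+\varepsilon I$. Removing the inflation decreases the covariances of a Markovian policy, so Lemma 1 gives $\mathcal F_\varepsilon\subseteq\mathcal F$.

### B. Convex Formulations

**Definition 1 (Formulation and size).** A *formulation* of a set $\mathcal Q$ is a system of constraints in variables $(v,\xi)$ whose solution set projects onto $\mathcal Q$. It consists of any number of affine equations and finitely many *blocks* $b$, each of one of two types:

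- an LMI $L_b(v,\xi)\succeq0$ of order $r_b$;
- a constraint $L_b(v,\xi)\in C_b$, where $C_b\subseteq\mathbb R^{r_b}$ is an arbitrary convex set.

The maps $L_b$ are affine. The *size* is $\sum_b r_b^2$. The formulation is *semidefinite* if all blocks are LMIs.

A second-order cone constraint $\|y\|\le t$ with $y\in\mathbb R^r$ costs at most $4r$, because it can be written as
$$\begin{bmatrix}t&y_i\\y_i&\xi_i\end{bmatrix}\succeq0\quad(i=1,\dots,r),\qquad\sum_i\xi_i=t .$$
Three-dimensional exponential and power cones have constant cost.

**Definition 2 (Interface).** A set $\mathcal Q$ has a *convex interface of dimension $d$ at time $k$* if, for some convex sets $C^-$ and $C^+$,
$$\mathcal Q=\{v:\ \exists\,\xi\in\mathbb R^d,\ (v_{0:k-1},\xi)\in C^-,\ (\xi,v_{k:N-1})\in C^+\}.$$

The sets $C^\pm$ may be arbitrarily complicated. Any method that propagates $d$ numbers through convex stage constraints has such an interface at every time.

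**Definition 3 (Accuracy).** A set $\mathcal Q$ is *$\varepsilon$-accurate* if $\mathcal F_\varepsilon\subseteq\mathcal Q\subseteq\mathcal F$. A formulation of $\mathcal F$ itself is *exact*.

These definitions keep the mean control $v$ as a decision variable, as the existing methods do. The feedback may be encoded in any way, or eliminated.

**Proposition 1.**

(a) $\mathcal F$ has a semidefinite formulation of size $O(N^2)$, and a convex interface of dimension $O(N)$ at every time.

(b) If $n=1$, it has a semidefinite formulation of size $O(N)$.

*Proof.* [Proof of (a)] This is the batch formulation. Under (3), the constraints (2) are $O(N)$ second-order cone constraints of dimension $O(N)$. The interface consists of $\mathbb E[x_k]$ and the response matrix from past disturbances to $x_k$.

[Proof of (b)] Introduce $\psi_k\in\mathbb R$ and $Y_k\in\mathbb R^m$ with
$$\psi_0=\sqrt{P_0},\qquad \psi_{k+1}\ge\|(A\psi_k+BY_k,\ G)\|,$$
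and replace $\mathrm{sd}(o_{k,i})$ in (2) by $|a_{k,i}\psi_k+c_{k,i}^\top Y_k|$. By Lemma 1, every $v\in\mathcal F$ yields a solution with $\psi_k=\mathrm{sd}(x_k)$ and $Y_k=H_k\psi_k$.

Conversely, given a solution, take $H_k=Y_k/\psi_k$, or $H_k=0$ if $\psi_k=0$. Induction gives $\mathrm{sd}(x_k)\le\psi_k$, so (2) holds. ∎

## III. Lower Bounds for a Family of Norm Constraints

For $M\ge2$, write $\chi=(p,q,t)\in\mathbb R^M\times\mathbb R^M\times\mathbb R^M$ and $\varphi_j=p+jq$. Define $\mathcal B=[-1,1]^{2M}\times[0,1]^M$ and
$$\mathcal D_\gamma=\{\chi\in\mathcal B:\ \|\varphi_j\|\le t_j+\gamma,\ \ j=1,\dots,M\}.$$
In Section IV, $\|\varphi_j\|$ will be proportional to the standard deviation of a combination of two states that have accumulated many independent disturbances.

### A. Test Points and Certificates

For a unit vector $\omega\in\mathbb R^M$, define the affine slack function
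$$s_{j,\omega}(\chi)=t_j-\omega^\top\varphi_j .$$
Let $\lambda=1/(4M)$. For unit vectors $\omega,\omega'$ and $\delta\in(0,1]$, the *test point* $\chi(j,\omega,\omega',\delta)$ is given by
$$p=\lambda(j\omega+\delta\omega'),\qquad q=-\lambda\omega,\qquad t_i=\|\varphi_i\|\quad(i=1,\dots,M).$$
At this point, constraint $j$ distinguishes $\omega$ from $\omega'$ much more strongly than any earlier constraint does.

**Lemma 2.** The test point lies in $\mathcal D_0$, and all slacks there lie in $[0,1/2]$. Moreover,
$$s_{j,\omega'}=0,\qquad s_{j,\omega}=\tfrac12\lambda\delta\|\omega-\omega'\|^2,\qquad s_{i,\omega}\le\delta\,s_{j,\omega}\quad(i<j), \tag{4}$$
and $s_{j,\omega''}\le2\lambda\delta$ for every unit vector $\omega''$.

*Proof.* We have $\varphi_i=\lambda((j-i)\omega+\delta\omega')$, so $\|\varphi_i\|\le1/4$. Also $\|p\|,\|q\|\le1/2$. This proves the first sentence. The claims about index $j$ follow from $\varphi_j=\lambda\delta\omega'$.

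For $i<j$, write $\varphi_i/\lambda=c\omega+e$ with $c=j-i+\delta\ge1$ and $e=\delta(\omega'-\omega)$. Then
$$\|c\omega+e\|\le\frac{\|c\omega+e\|^2+c^2}{2c}=\omega^\top(c\omega+e)+\frac{\|e\|^2}{2c}.$$
Hence $s_{i,\omega}\le\lambda\|e\|^2/2=\delta s_{j,\omega}$. ∎

The next lemma adapts the factorization theorem [10], [11] to Definition 1.

**Lemma 3.** Consider a formulation of $\mathcal Q$ and a nonempty finite set $X\subseteq\mathcal Q$. Fix a feasible lift of each $\chi\in X$, and let $L_b(\chi)$ be the value of $L_b$ at that lift. Every affine function $s\ge0$ on $\mathcal Q$ can be written on $X$ as
$$s=c_0+\sum_bf_b,\qquad c_0\ge0,\quad f_b\ge0 ,$$
where $c_0$ is constant and:

- for an LMI, $f_b(\chi)=\mathrm{Tr}(L_b(\chi)Z_b)$ with $Z_b\succeq0$;
- for any other block, $f_b$ is an affine function of $L_b(\chi)$.

For a semidefinite formulation, the identity can be taken to hold on the whole solution set.

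*Proof.* Replace each $C_b$ by the polytope $\mathrm{conv}\{L_b(\chi):\chi\in X\}$. The new solution set $\mathcal Z$ contains the chosen lifts, and $s\ge0$ on $\mathcal Z$.

For each LMI, let $U_b$ be the sum of the ranges of $L_b$ over $\mathcal Z$. Add the equations stating that $L_b$ vanishes on $U_b^\perp$, and compress the LMI to $U_b$. This does not change $\mathcal Z$. At a suitable average of finitely many points of $\mathcal Z$, all compressed LMIs are positive definite.

Slater's condition therefore holds for every nonpolyhedral constraint. Hence the minimization of $s$ over $\mathcal Z$ has no duality gap, and its dual optimum is attained [19, Secs. 20 and 31]. Grouping the optimal multipliers by block gives the identity. ∎

From now on, let $\tau=M^{-20}$. The following lemma says that a small block can contribute something substantially new to only a few members of a sequence of certificates.

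**Lemma 4.**

(a) Any positive semidefinite $d\times d$ matrices $Z_1,\dots,Z_M$ split as $Z_j=Z_j^{\rm old}+Z_j^{\rm new}$, with both parts positive semidefinite, such that
$$Z_j^{\rm old}\preceq M\sum_{i<j}Z_i+M\tau\sum_{i=1}^MZ_i,\qquad\sum_j\operatorname{rank}Z_j^{\rm new}\le20d .$$

(b) Let $f_1,\dots,f_M:X\to[0,1]$ lie in a function space of dimension at most $d$. For all but at most $20d$ indices $j$,
$$f_j\le M\sum_{i<j}f_i+M^{-9}\quad\text{on }X. \tag{5}$$

*Proof.* [Proof of (a)] Restrict to the range of $\sum_iZ_i$, and put $\Gamma_j=\tau\sum_iZ_i+\sum_{i<j}Z_i\succ0$. Split $\Gamma_j^{-1/2}Z_j\Gamma_j^{-1/2}$ into its spectral parts with eigenvalues at most $M$ and greater than $M$. Transforming back defines $Z_j^{\rm old}\preceq M\Gamma_j$ and $Z_j^{\rm new}$.

Since $\Gamma_{j+1}=\Gamma_j+Z_j$,
$$(1+M)^{\sum_j\operatorname{rank}Z_j^{\rm new}}\le\frac{\det\Gamma_{M+1}}{\det\Gamma_1}\le(1+M^{20})^d\le(1+M)^{20d}.$$

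[Proof of (b)] Choose coordinates so that $f_j(\chi)=h(\chi)^\top c_j$ with $c_j\in\mathbb R^d$. Apply (a) to $Z_j=c_jc_j^\top$. Whenever $Z_j^{\rm new}=0$, we obtain $f_j^2\le M\sum_{i<j}f_i^2+M^2\tau$. Because the $f_i$ are nonnegative, this implies (5). ∎

### B. Size and Interface Bounds

Set $\gamma=M^{-8}$ and $\hat s_{j,\omega}=s_{j,\omega}+\gamma$, so that $\hat s_{j,\omega}\ge0$ on $\mathcal D_\gamma$.

Let $\mathcal U$ be a set of at least $M^{M-1}$ unit vectors with pairwise distances at least $1/M$. To obtain one, take a maximal $1/M$-separated subset of the unit ball in $\mathbb R^{M-1}$, bound its cardinality by volume, and lift it to a hemisphere. Define
$$X=\{\chi(j,\omega,\omega',1/(2M^2)):\ 1\le j\le M,\ \ \omega,\omega'\in\mathcal U\}.$$
By Lemma 2, each $\hat s_{j,\omega}$ with $\omega\in\mathcal U$ takes values in $[0,1]$ on $X$ and has minimum $\gamma$ there.

**Lemma 5.** Let $M\ge65$. For any $j$ and any distinct $\omega,\omega'\in\mathcal U$, the inequality
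$$\hat s_{j,\omega}\le\hat s_{j,\omega'}+M\sum_{i<j}\hat s_{i,\omega}+M^{-6} \tag{6}$$
fails at some point of $X$.

*Proof.* Evaluate at $\chi(j,\omega,\omega',1/(2M^2))$. By (4), inequality (6) would give $s_{j,\omega}\le s_{j,\omega}/2+2M^{-6}$, that is, $s_{j,\omega}\le4M^{-6}$. But (4) also gives $s_{j,\omega}\ge1/(16M^5)$. Together these force $M\le64$. ∎

We now show that a small formulation would assign each $\omega$ a short label, and that equal labels would imply (6).

**Theorem 1.** Let $M\ge65$, $\gamma=M^{-8}$, and $\mathcal D_0\subseteq\mathcal Q\subseteq\mathcal D_\gamma$.

(a) Every formulation of $\mathcal Q$ has size at least $M(M-2)/1840$.

(b) If $\mathcal Q=\{(p,q,t):\exists\,\xi\in\mathbb R^d,\ (p,q,\xi)\in C^-,\ (\xi,t)\in C^+\}$ with $C^\pm$ convex, then $d\ge M/25-3$.

*Proof.* [Proof of (a)] Let $S$ be the size. We may assume $S\le M^2$. Put $d_b=r_b$ for an LMI and $d_b=r_b+1$ otherwise. There are at most $S$ blocks, and
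$$\sum_bd_b\le2S,\qquad\sum_bd_b^2\le4S .$$
For every $j$ and $\omega\in\mathcal U$, fix a decomposition from Lemma 3:
$$\hat s_{j,\omega}=c_{j,\omega}+\sum_bf_{b,j,\omega}\quad\text{on }X .$$
Then $0\le f_{b,j,\omega}\le1$ and $c_{j,\omega}\le\gamma$.

*Step 1: old and new terms.* Fix $\omega$ and $b$, and consider the sequence $j=1,\dots,M$.

For an LMI, apply Lemma 4(a) to its multipliers. The *old term* at $j$ is $\mathrm{Tr}(L_bZ_j^{\rm old})$. Write $Z_j^{\rm new}$ as a sum of $\operatorname{rank}Z_j^{\rm new}$ matrices $uu^\top$. Each gives a *new term* $u^\top L_bu$.

For any other block, the functions $f_{b,j,\omega}$ lie in a space $E_b$ of dimension at most $d_b$ that does not depend on $\omega$. Call $f_{b,j,\omega}$ old if it satisfies (5), and new otherwise.

In both cases, an old term is at most $M\sum_{i<j}f_{b,i,\omega}+M^{-9}$. Summing over blocks gives
$$\hat s_{j,\omega}\le(\text{sum of the new terms at }j)+M\sum_{i<j}\hat s_{i,\omega}+M^{-7}+\gamma . \tag{7}$$
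Block $b$ has at most $d_b$ new terms at one index, and at most $20d_b$ over all indices.

*Step 2: rounding.* For an LMI, equip $\mathbb R^{d_b}$ with the seminorm $\max_{\chi\in X}(u^\top L_b(\chi)u)^{1/2}$. For any other block, equip $E_b$ with the supremum norm on $X$. In each case, fix a $\tau$-net of the unit ball with at most $(3/\tau)^{d_b}$ points. These nets do not depend on $\omega$.

Every new term is represented by an element of the corresponding unit ball. Assign it a *letter*, consisting of $b$ and a nearest net point, and give the letter weight $d_b$. Two terms with the same letter differ by at most $4\tau$ on $X$. The *word* of $(j,\omega)$ is the list of letters of its new terms.

For fixed $\omega$, the total weight of the $M$ words is at most $20\sum_bd_b^2\le80S$. Choose $j(\omega)$ whose word has weight at most $W=80S/M$. Label $\omega$ by $j(\omega)$ and this word.

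*Step 3: the labels are distinct.* Suppose $\omega\ne\omega'$ have the same label, with index $j$. The new terms of $(j,\omega')$ sum to at most $\hat s_{j,\omega'}$. Hence those of $(j,\omega)$ sum to at most $\hat s_{j,\omega'}+8S\tau$. Since $8S\tau+M^{-7}+\gamma\le M^{-6}$, inequality (7) yields (6) on all of $X$. This contradicts Lemma 5.

*Step 4: counting.* There are at most $S(3/\tau)^d\le(3M^{22})^d$ letters of weight $d$. An integer $w$ has at most $2^w$ compositions, so there are at most $(6M^{22})^w$ words of weight $w$. The number of words of weight at most $W$ is thus at most $(1+6M^{22})^W\le M^{23W}$.

Consequently, $M^{M-1}\le|\mathcal U|\le M^{1+23W}$. This gives $S\ge M(M-2)/1840$.

[Proof of (b)] Fix a lift $\xi(\chi)$ for each $\chi\in X$. Replace $C^\pm$ by the convex hulls of the corresponding lifted points. By Farkas' lemma, $\hat s_{j,\omega}$ is identically a sum $g+f$, where $g$ is affine in $(p,q,\xi)$, $f$ is affine in $(\xi,t)$, and both are nonnegative at the lifted points. Comparing coefficients gives
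$$g_{j,\omega}=\ell_{j,\omega}(\xi)-\omega^\top p-j\,\omega^\top q,\qquad f_{j,\omega}=t_j+\gamma-\ell_{j,\omega}(\xi)$$
for an affine function $\ell_{j,\omega}$. Nonnegativity implies $|\ell_{j,\omega}|\le1$ on $X$.

If $20(d+3)\ge M$, the claim holds. Otherwise, fix $\omega$ and note that the functions $g_{j,\omega}$ lie in a space of dimension at most $d+3$. Lemma 4(b) gives an index $j=j(\omega)$ with
$$g_{j,\omega}\le M\sum_{i<j}\hat s_{i,\omega}+M^{-9}.$$
Label $\omega$ by this index and by a point nearest to $\ell_{j,\omega}$ in a fixed $\tau$-net for the supremum norm on $X$. There are at most $M(3/\tau)^{d+1}\le M^{1+21(d+1)}$ labels.

Equal labels imply $f_{j,\omega}\le f_{j,\omega'}+2\tau\le\hat s_{j,\omega'}+2\tau$, and hence (6). The labels are therefore distinct, so $M-1\le1+21(d+1)$. The claim follows. ∎

### C. A Stronger Result for Exact Semidefinite Formulations

For exact semidefinite formulations, differentiation can replace rounding. This removes the small constant in Theorem 1.

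**Theorem 2.** For $M\ge2$, every semidefinite formulation of $\mathcal D_0$ has size at least $M(M-1)$.

*Proof.* Each $s_{j,\omega}$ is nonnegative on $\mathcal D_0$ and vanishes at the origin. By Lemma 3, there are square matrices $V_b(j,\omega)$ such that
$$s_{j,\omega}=\sum_b\ \sum_{u\text{ column of }V_b(j,\omega)}u^\top L_bu \tag{8}$$
on the whole solution set. Condition (8) is semialgebraic in $\omega$ and the matrices. The matrices can therefore be chosen as semialgebraic functions of $\omega$, and such functions are $C^1$ on a dense open subset of the sphere [20, Chs. 6 and 7]. Fix an $\omega$ at which all of them are differentiable.

Let $W_{b,j}$ be the span of the columns of $V_b(i,\omega)$ for $i\le j$, with $W_{b,0}=\{0\}$. Put $\Delta_{b,j}=\dim W_{b,j}-\dim W_{b,j-1}$. Since $\sum_j\Delta_{b,j}\le r_b$, it suffices to prove
$$\sum_br_b\Delta_{b,j}\ge M-1\quad\text{for every }j. \tag{9}$$

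Fix $j$. Multiply each $V_b(j,\cdot)$ on the right by a constant orthogonal matrix so that, at $\omega$, all but $\Delta_{b,j}$ columns lie in $W_{b,j-1}$. Call those columns old and the remaining ones new.

Suppose (9) fails. The new columns then have fewer than $M-1$ entries in total. Their derivatives at $\omega$ all vanish along some unit tangent vector $\dot\omega$. Put $\omega'=\omega\cos\delta+\dot\omega\sin\delta$, and evaluate (8) at a lift of $\chi(j,\omega,\omega',\delta)$ as $\delta\downarrow0$. By (4), the left side is asymptotic to $\lambda\delta^3/2$.

An old column is a fixed linear combination of columns of $V_b(i,\omega)$ with $i<j$. By Cauchy–Schwarz, (8), and (4), it contributes $O(\sum_{i<j}s_{i,\omega})=O(\delta^4)$.

For a new column $u(\cdot)$, the equality $s_{j,\omega'}=0$ implies $L_bu(\omega')=0$. Its contribution is therefore $e^\top L_be$, where $e=u(\omega)-u(\omega')=o(\delta)$. The vector $e$ lies in the span of the columns of all matrices $V_b(j,\omega'')$. Fix a basis of that span from among these columns. By (8) and Lemma 2, each basis vector $u''$ satisfies $u''^\top L_bu''\le2\lambda\delta$. Hence $e^\top L_be=O(\delta\|e\|^2)=o(\delta^3)$.

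The right side of (8) is thus $o(\delta^3)$, a contradiction. ∎

## IV. Lower Bounds for Covariance Steering

We now design chance constraints for which an affine section of $\mathcal F$ reproduces $\mathcal D_0$ to within $\gamma$. The main device is a pair of constraints under which the mean of an input determines its feedback gain. It rests on the identity
$$\mathrm{Var}(\beta-\theta y)=\tfrac{1-\theta}2\mathrm{Var}(y+\beta)+\tfrac{1+\theta}2\mathrm{Var}(y-\beta)-(1-\theta^2)\mathrm{Var}(y), \tag{10}$$
which follows by expanding both sides.

Let $\Pi$ be a linear isometry from $\mathbb R^M$ onto the vectors in $\mathbb R^{M+1}$ whose entries, indexed by $0,\dots,M$, sum to zero. Set $\nu=M^{-3}$ and $\sigma_j=\frac34\nu t_j$, and define
$$R_j(\chi)=3\sqrt{\nu^2\|\varphi_j\|^2+\sigma_j^2}-5\sigma_j .$$
For $\chi\in\mathcal B$,
$$R_j\le0\iff\|\varphi_j\|\le t_j,\qquad R_j\ge\tfrac{12}5\nu(\|\varphi_j\|-t_j). \tag{11}$$
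The second relation uses $\sqrt{a^2+b^2}\ge(4a+3b)/5$.

### A. Constraint Construction

Assume that $(A,B)$ is controllable, $n\ge3$, and $G\ne0$. By Heymann's lemma [21], there are $H_0$ and $e\in\mathbb R^m$ such that $(A+BH_0,Be)$ is controllable. The controllable canonical form then gives a matrix $H$ and an invertible $T$ such that $u_k=Hx_k+e\alpha_k$ produces
$$Tx_{k+1}=\big((Tx_k)_2,\dots,(Tx_k)_n,\ \alpha_k\big)^\top+TGw_k. \tag{12}$$

Imposing both $o\le0$ and $-o\le0$ at level 5 forces $o=0$ almost surely. We call this *pinning* $o$. At each step, pin the $m-1$ components of $u_k-Hx_k$ orthogonal to $e$. Then (12) holds, and the remaining scalar input $\alpha_k$ is a linear function of $(x_k,u_k)$.

View (12) as $n$ memory cells circulating through the $n$ coordinates. At step $k$, cell $1+(k\bmod n)$ is overwritten by $\alpha_k$, the other cells are retained, and all cells receive noise. Call the first three cells $y,z^1,z^2$; each symbol denotes the current content of its cell.

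A *sweep* is $n$ consecutive steps beginning with the turn of $y$. Between being written and its next turn, a cell visits every coordinate once. It therefore collects noise of variance $g^2=\mathrm{Tr}(TGG^\top T^\top)>0$.

Let $M$ be the largest integer with $3n(2M+1)\le N$, and put $K=M^{30}$ and $\eta=M^{-28}$. To *gate* an output $\beta$ means to impose, at level 5,
$$y+\beta\le5K(1+\eta),\qquad y-\beta\le5K(1+\eta). \tag{13}$$

**Construction 1.** Use rounds $0,\dots,2M$, each consisting of three sweeps.

1. In the first sweep, pin $\alpha=0$ at the turn of $y$.
2. In the second sweep, pin $\alpha=Ky/g$ at the turn of $y$. In rounds $0,\dots,M$, also gate $\beta=\alpha-z^1$ at the turn of $z^1$, and $\beta=\alpha-z^2$ at the turn of $z^2$.
3. In the third sweep of round $M+j$, for $j=1,\dots,M$, gate $\beta=\alpha$ at the turn of $y$. At the same step, impose at level 3
$$o_j:=z^1+jz^2+y+\beta-5K\le KM^3\sqrt\eta. \tag{14}$$
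4. At every other step, including any steps after the last round, pin $\alpha$ to the current content of the cell being written.

There are at most $2m+1$ constraints per step. The first $M+1$ rounds load amplified noise into $z^1$ and $z^2$. The last $M$ rounds test the result.

For $\chi\in\mathcal B$, prescribe $\mathbb E[\beta]=-5K\theta$ at each gate, with the following values of $\theta$.

| Gate | $\theta$ |
|---|---|
| round $i\le M$, cell $z^1$ | $\nu(\Pi p)_i$ |
| round $i\le M$, cell $z^2$ | $\nu(\Pi q)_i$ |
| round $M+j$, cell $y$ | $\sigma_j-1$ |

All these values lie in $[-1,1]$. Together with the pins, they determine the mean control as an affine function $v=\iota(\chi)$. This function is unaffected by inflation.

**Lemma 6.** For all sufficiently large $M$, all $\varepsilon\in[0,1/K]$, and all $\chi\in\mathcal B$:

(a) if $\chi\in\mathcal D_0$, then $\iota(\chi)\in\mathcal F_\varepsilon$;

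(b) if $\iota(\chi)\in\mathcal F$, then $\chi\in\mathcal D_\gamma$, where $\gamma=M^{-8}$.

*Proof.* Work in the inflated problem; $\varepsilon=0$ gives the original one. For random variables, $O(\cdot)$ refers to the $L^2$ norm. Implied constants depend only on the plant and the initial distribution. Consider any policy with mean control $\iota(\chi)$ that satisfies the pins.

In round $i$, the value read from $y$ in the second sweep is $g\zeta_i$, where $\zeta_i$ depends only on the noise in the first sweep of that round. The $\zeta_i$ are independent centered Gaussians with variance $1+O(\varepsilon)$. At every gate of round $i$,
$$\mathbb E[y]=0,\qquad y=K\zeta_i+O(1),\qquad\mathrm{sd}(y)=K+O(1).$$
The gate (13) is equivalent to
$$\mathrm{sd}(y\pm\beta)\le K(1\pm\theta+\eta). \tag{15}$$

The feedback $\beta=\theta(y-5K)$ has the prescribed mean and gives $\mathrm{sd}(y\pm\beta)=K(1\pm\theta)+O(1)$. It satisfies (15) for large $M$, since $K\eta=M^2$. Thus some policy with mean control $\iota(\chi)$ satisfies all pins and gates.

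For any such policy, substituting (15) into (10) gives $\mathrm{Var}(\beta-\theta y)=O(K^2\eta)$. Hence, at every gate of round $i$,
$$\beta=\theta K(\zeta_i-5)+O(K\sqrt\eta).$$
Sum this relation over the loading rounds. The constant terms cancel, because $\Pi p$ and $\Pi q$ have zero sum. The initial contents of the cells and their accumulated noise are $O(M)$. With $\zeta=(\zeta_0,\dots,\zeta_M)$, we obtain throughout the test rounds
$$z^1=K\nu(\Pi p)^\top\zeta+O(MK\sqrt\eta),\qquad z^2=K\nu(\Pi q)^\top\zeta+O(MK\sqrt\eta).$$
It follows that
$$o_j/K=\nu(\Pi\varphi_j)^\top\zeta+\sigma_j(\zeta_{M+j}-5)+O(M^2\sqrt\eta).$$
Both $\nu\|\varphi_j\|$ and $\sigma_j$ are bounded on $\mathcal B$, uniformly in $M$. Therefore
$$\big(\mathbb E[o_j]+3\,\mathrm{sd}(o_j)\big)/K=R_j(\chi)+O(M^2\sqrt\eta). \tag{16}$$

[Proof of (a)] By (11), $R_j\le0$. For large $M$, equation (16) shows that the policy above also satisfies (14).

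[Proof of (b)] Equations (14) and (16) give $R_j\le2M^3\sqrt\eta$ for large $M$. By (11), $\|\varphi_j\|-t_j\le M^6\sqrt\eta=M^{-8}$. ∎

### B. Worst-Case Optimality of the Batch Lifting

**Theorem 3.** Let $(A,B)$ be controllable, with $n\ge3$ and $G\ne0$, and let $\mu_0$ and $P_0\succeq0$ be arbitrary. There is $c>0$ such that, for every sufficiently large $N$, there are constraints of the form (2), at most $2m+1$ per step, and a time $k^*$ with the following properties. For every $\varepsilon\in[0,N^{-30}]$ and every $\varepsilon$-accurate set $\mathcal Q$, including $\mathcal Q=\mathcal F$:

(a) every formulation of $\mathcal Q$ has size at least $cN^2$;

(b) every convex interface of $\mathcal Q$ at time $k^*$ has dimension at least $cN$.

By Proposition 1(a), both orders are optimal.

*Proof.* Use Construction 1, for which $M=\Theta(N)$ and $N^{-30}\le1/K$. Define
$$\mathcal Q'=\{\chi\in\mathcal B:\iota(\chi)\in\mathcal Q\}.$$
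Lemma 6 gives $\mathcal D_0\subseteq\mathcal Q'\subseteq\mathcal D_\gamma$.

[Proof of (a)] Substitute $v=\iota(\chi)$ into a formulation of $\mathcal Q$, and add the $6M$ scalar inequalities defining $\mathcal B$. The result is a formulation of $\mathcal Q'$. By Theorem 1(a), the original size is at least $M(M-2)/1840-6M$.

[Proof of (b)] Take $k^*=3n(M+1)$, the end of the loading rounds. The mean controls before $k^*$ depend only on $(p,q)$. The mean state at $k^*$ does not depend on $\chi$, because $\Pi p$ and $\Pi q$ have zero sum. The later mean controls therefore depend only on $t$.

An interface of $\mathcal Q$ at $k^*$ thus gives a representation of $\mathcal Q'$ as in Theorem 1(b), with the same $d$. Hence $d\ge M/25-3$. ∎

### C. A Time-Invariant Example

Construction 1 uses time-varying constraints with large coefficients in order to handle an arbitrary plant. Neither feature is needed for a quadratic bound on exact formulations. Consider
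$$z_{k+1}=Jz_k+\begin{bmatrix}u_k^1\\u_k^2\end{bmatrix},\qquad y_{k+1}=w_k,\qquad J=\begin{bmatrix}1&1\\0&1\end{bmatrix}, \tag{17}$$
with $u_k\in\mathbb R^3$, $z_0=0$, and $y_0\sim\mathcal N(0,1)$. At every step, impose
$$y_k\pm u_k^l\le5\ \text{ at level }5\quad(l=1,2,3),\qquad z_k^1+y_k+u_k^3\le5\ \text{ at level }3. \tag{18}$$

**Theorem 4.** For (17)–(18) with odd $N\ge9$, every exact semidefinite formulation has size at least $(N-1)(N-15)/4$. Moreover, every exact formulation has size $\Omega(N^2)$, and every convex interface of $\mathcal F$ at time $(N+1)/2$ has dimension $\Omega(N)$.

*Proof.* Write $N=2M+1$, so $M\ge4$, and put $\theta_k=-v_k/5$. The level-5 constraints read $\mathrm{sd}(y_k\pm u_k^l)\le1\pm\theta_k^l$. By (10), they hold exactly when $|\theta_k^l|\le1$ and $u_k^l=\theta_k^l(y_k-5)$ almost surely.

Since $y_k$ is independent of $z_k$, the remaining constraint becomes
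$$\mathbb E[z_k^1]+3\sqrt{\mathrm{Var}(z_k^1)+(1+\theta_k^3)^2}\le5(1+\theta_k^3). \tag{19}$$

For $\chi\in\mathcal B$, define $\iota(\chi)$ by
$$\begin{bmatrix}\theta_k^1\\\theta_k^2\end{bmatrix}=\nu J^{k+1-M}\begin{bmatrix}(\Pi p)_k\\(\Pi q)_k\end{bmatrix},\quad\theta_k^3=1\quad(k\le M),\qquad\theta_{M+j}=(0,0,\sigma_j-1).$$
All entries lie in $[-1,1]$, because $\nu M\sqrt M\le1$. Solving (17) gives
$$z_k^1=\nu\sum_{i\le\min(k-1,M)}\big(\Pi(p+(k-M)q)\big)_i\,(y_i-5).$$

For $k\le M$, the coefficients in this expression have $\ell_1$ norm at most $\nu(M+1)^2$. The left side of (19) is then at most $8\nu(M+1)^2+6\le10$, so (19) holds.

For $k=M+j$, we have $\mathbb E[z_k^1]=0$ and $\mathrm{sd}(z_k^1)=\nu\|\varphi_j\|$. Thus (19) is exactly $R_j\le0$.

By (11), $\{\chi\in\mathcal B:\iota(\chi)\in\mathcal F\}=\mathcal D_0$. Theorem 2 gives size at least $M(M-1)-6M=(N-1)(N-15)/4$. The other two claims follow from Theorem 1 as in the proof of Theorem 3. ∎

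**Remark 1.** Append five states that store $(z_k^1,y_k,u_k)$ for one step. This leaves $\mathcal F$ unchanged and turns (18) into time-invariant chance constraints on the state alone at times $1,\dots,N$. Theorem 4 therefore also holds for a problem in precisely the class studied in [1].

### D. Discussion

*1) The Role of History Dependence.* By [1], the history variables can be discarded after optimization. Theorems 3 and 4 show that a lift of the same order of size cannot, in general, be avoided in a convex program. This gives a precise worst-case form to the interpretation proposed in [1]. The interface bound also shows that no fixed-dimensional substitute for the covariance or its Cholesky factor can make both the propagation and the chance constraints convex for all such problems.

*2) Variances and Standard Deviations.* The set of achievable upper bounds on the variances of the outputs has a semidefinite formulation of size $O(N)$. One propagates the joint state–input covariances as in [7], [8], and the induction in Lemma 1 recovers a policy. The corresponding set for standard deviations is its coordinatewise square root, and is convex by (3). Adding $O(N)$ linear inequalities to a formulation of the latter set gives a formulation of $\mathcal F$. For the problems above, taking square roots therefore preserves convexity but raises the required size from $O(N)$ to $\Omega(N^2)$.

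*3) Scope.* The bounds are worst-case over the constraints, and particular problems may have smaller formulations. They do not bound the running time of algorithms that avoid forming a convex program. An LMI of order $r$ is charged $r^2$ even when it is sparse, so they do not bound the number of nonzero coefficients in a large LMI. They do apply after any decomposition of such an LMI into smaller blocks. The case $n=2$ is not settled here.

## V. Extension to Coarse Approximations

Theorem 3 requires an accuracy that is polynomially small in $N$. We now show that some condition of this kind is needed. The construction combines Lemma 1 with the perspective flow formulation for graphs of convex sets [22].

**Theorem 5.** Let $0<\varepsilon\le\rho$. Suppose that every Markovian policy feasible for the inflated problem satisfies $\mathrm{Cov}(x_k)\preceq\rho I$ for $k=1,\dots,N-1$. Then some $\varepsilon$-accurate set has a semidefinite formulation of size $O(N(\rho/\varepsilon)^{n(n+1)})$.

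*Proof.* Let $\mathcal P$ consist of the matrices $0\preceq P\preceq\rho I$ whose entries are integer multiples of $\varepsilon/n$. Then $|\mathcal P|\le(1+2n\rho/\varepsilon)^{n(n+1)/2}$. If $\varepsilon I\preceq P\preceq\rho I$, rounding the entries of $P-\frac\varepsilon2I$ gives $\hat P\in\mathcal P$ with
$$P-\varepsilon I\preceq\hat P\preceq P. \tag{20}$$

Build a layered graph. Layer 0 is the single node $P_0$, layers $1,\dots,N-1$ are copies of $\mathcal P$, and layer $N$ is a sink. Join all nodes in consecutive layers. The variables are $v$, a nonnegative unit flow $(f_e)$ from $P_0$ to the sink, and a matrix $Y_e\in\mathbb R^{m\times n}$ for each edge.

Write $P_e$ and $P_e'$ for the tail and head of edge $e$. Unless the head is the sink, impose
$$\begin{bmatrix}f_e(P_e'-GG^\top)&(f_eA+BY_e)P_e^{1/2}\\P_e^{1/2}(f_eA+BY_e)^\top&f_eI\end{bmatrix}\succeq0. \tag{21}$$
In (2), replace $\mathrm{sd}(o_{k,i})$ by
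$$\sum_{e\text{ leaving layer }k}\big\|P_e^{1/2}(f_ea_{k,i}+Y_e^\top c_{k,i})\big\|. \tag{22}$$
The size is $O(N|\mathcal P|^2)$. Let $\mathcal Q$ be the projection onto $v$.

To show $\mathcal F_\varepsilon\subseteq\mathcal Q$, use Lemma 1 to take a Markovian policy that is feasible for the inflated problem. Let $H_k$ be its gains and $P_k^\varepsilon$ its state covariances. Put $\hat P_0=P_0$, and round $P_1^\varepsilon,\dots,P_{N-1}^\varepsilon$ by (20). For $k\le N-2$,
$$(A+BH_k)\hat P_k(A+BH_k)^\top+GG^\top\preceq P_{k+1}^\varepsilon-\varepsilon I\preceq\hat P_{k+1}.$$
Send the whole flow along the path $(\hat P_k)$, with $Y_e=H_k$ on the path and $Y_e=0$ elsewhere. Then (21) holds. Since $\hat P_k\preceq P_k^\varepsilon$, expression (22) is at most the standard deviation in the inflated problem. Hence $v\in\mathcal Q$.

To show $\mathcal Q\subseteq\mathcal F$, decompose a feasible flow into a convex combination of paths. Each path defines Markovian gains $H_k=Y_e/f_e$. By (21) and induction, the resulting state covariances are bounded by the node matrices along that path.

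Express these policies in the form (3), and average their gains $\Psi$ with the path weights. Standard deviations are convex in $\Psi$, so those of the averaged policy are at most (22). Its means depend only on $v$. It therefore satisfies (2). ∎

**Remark 2.** In Construction 1, the gates force $\mathrm{sd}(\beta)=O(K)$ for every feasible policy. The hypothesis of Theorem 5 thus holds with $\rho=O(M^2K^2)$, and $\rho/\varepsilon$ is polynomial in $N$ when $\varepsilon=N^{-30}$. By Theorem 3, no general construction has size $N^{2-a}\,\mathrm{polylog}(\rho/\varepsilon)$ for any $a>0$. The exponents in Theorems 3 and 5 have not been optimized.

## VI. Conclusions

We determined the worst-case size of convex formulations of chance-constrained covariance steering with affine policies. For every controllable time-invariant plant with at least three states and nonzero noise, suitable affine state–input constraints require size $\Theta(N^2)$ in the sense of Definition 1. They also require a convex interface of dimension $\Theta(N)$. History feedback is therefore order-optimal as a general convexification, even though the resulting controller needs no memory. Linear size is possible for scalar states, and at fixed accuracy under a uniform covariance bound. Two-state plants and the sharp dependence on accuracy remain open.
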